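# Thread-Independent Delay Gaps in Storage Clouds: Exponential Downloads and Non-Preemptive NLU Downloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage cloud retrieves MDS-coded files with $L$ parallel threads, and may download redundant chunks to avoid waiting for slow ones. For arbitrary arrivals and heterogeneous codes, the known bounds on the delay gap of online policies are of order $(\ln L)/\mu$, where $1/\mu$ is the mean chunk downloading time. We determine when this logarithm is necessary, for *i.i.d.* downloading times and arbitrary finite request sequences. For exponential times, we prove gaps of at most $3/\mu$ with preemption and $4/\mu$ without it, for all $L$ and all codes. For every other New-Longer-than-Used (NLU) distribution, we determine the best worst-case gap of non-preemptive online scheduling to within $4/\mu$. Over codes of distance at most $d$ and unrestricted dimension, it is the expected maximum of $\min\{d-1,L\}$ downloading times.

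## I. Introduction

A file stored with an $(n,k)$ maximum distance separable (MDS) code can be restored from any $k$ of its $n$ chunks. Downloading more than $k$ chunks in parallel protects a request against slow connections, but occupies threads that other requests could use. The scheduler must balance these effects without knowing the future requests.

Sun, Zheng, Koksal, Kim and Shroff [1] proposed simple policies for this problem. They bounded the distance of these policies from the optimum average delay by quantities that do not depend on the arrival process. For general codes, their bounds grow like $\ln L$. The logarithm is the time spent waiting for the last chunks of a request. The optimal policy may have to wait for these chunks too, so it is natural to ask how much of the logarithm is a real loss.

This paper answers that question. Let $d_i=n_i-k_i+1$ be the code distance of request $i$, let $N$ be the number of requests, and define
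$$M_l=\mathbb E\max\{X_1,\dots,X_l\},\qquad M_0=0,$$
where the $X_j$ are independent chunk downloading times. For NLU distributions, $M_l\le(1+\ln l)/\mu$ when $l\ge1$. Our contributions are as follows, and Table I compares them with [1].

- For exponential times, the policies SERPT-R and SEDPT-R of [1] are within $3/\mu$ and $4/\mu$ of the preemptive optimum. Without preemption, no online policy can guarantee a gap below $1/(2\mu)$.
- For NLU times, the policy SEDPT-NR of [1] is within $\frac1N\sum_iM_{\min\{k_i,d_i-1,L\}}+4/\mu$ of the non-preemptive optimum. For codes of bounded distance this is $O(1/\mu)$, however large $L$ and the $k_i$ are.
- For every non-exponential NLU distribution, no online non-preemptive policy can guarantee a gap below $M_{\min\{d-1,L\}}-4/\mu$ over all codes of distance at most $d$.

**Table I.** Bounds on the delay gap. In the last row, all $d_i\le d$. The lower bounds concern the worst case of every online policy.

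| Theorems | Distribution | Preemption | Upper bound in [1] | New upper bound | New lower bound |
|---|---|---|---|---|---|
| 1 | exponential | allowed | $\frac1\mu\sum_{l=d_{\min}}^{L-1}\frac1l$ | $3/\mu$ | – |
| 2, 3 | exponential | not allowed | $\frac1\mu\big(1+\sum_{l=d_{\min}}^{L-1}\frac1l\big)$ | $4/\mu$ | $1/(2\mu)$ |
| 4, 5 | other NLU | not allowed | $M_L+M_{L-1}$ | $M_{\min\{d-1,L\}}+\frac4\mu$ | $M_{\min\{d-1,L\}}-\frac4\mu$ |

We give no guarantee for general NLU times against the preemptive optimum. Example 1 shows that the guarantee stated for that case in [1, Theorem 6] does not hold.

## II. Related Work

Chen et al. [4] found a delay-optimal policy for exponential times and a single code of distance at least $L$. The paper [1] extended this to heterogeneous codes, and its Theorems 2, 4 and 5 give the bounds quoted in Table I.

The closest later results that we know are those of Sun, Koksal and Shroff on batch jobs [2] and replication [3]. They also cover heterogeneous servers and other delay metrics. For identical servers, [2, Theorem 2] bounds the gap of the Fewest Unassigned Tasks first policy, which is SEDPT-NR, by
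$$\frac1{N\mu}\sum_{i=1}^N\sum_{l=1}^{\min\{k_i,L\}}\frac1l .$$
This bound is logarithmic even for uncoded jobs, where Theorem 4 gives $4/\mu$. For small $L$ or small $k_i$, the earlier bounds can be numerically smaller than ours. Multiplicative guarantees for jobs with many tasks appear in [12]. The load-dependent benefit and cost of redundancy are studied in [5]–[7].

Our proofs use several existing ideas. Comparing partial sums of remaining sizes is the method of Smith [8] and of [1]. Comparing the work below a size threshold follows [9], [10], and integrating that work against $r^{-2}$ to count jobs is due to Scully, Grosof and Harchol-Balter [11]. Counting jobs fractionally is the idea behind mean busy time relaxations [13]. Lemma 3 is a version of the work-efficiency coupling of [2], [3]. Magnifying a backlog with further arrivals is a standard lower-bound device; see [9].

The new step in the upper bounds is to count only the last $\min\{k_i,L\}$ chunks of each request fractionally. This exposes the time that the *optimal* policy spends on its last chunks, which then cancels against the corresponding time of the online policy.

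## III. System Model

### A. Data Storage and Retrieval

An *instance* consists of $N<\infty$ requests. Request $i$ arrives at a deterministic time $a_i\ge0$ and uses an $(n_i,k_i)$ MDS code. It completes when $k_i$ of its chunks have been downloaded, and its other downloads are then terminated at no cost.

The downloading times are *i.i.d.* with tail $\bar F(t)=\mathbb P(X>t)$ and mean $1/\mu\in(0,\infty)$. We number the chunks of each request in the order in which they are started. The *age* of a chunk is the service it has received.

### B. Redundant and Parallel Thread Scheduling

Each of the $L$ threads serves at most one chunk at a time, and each chunk uses at most one thread. An *online* policy may be randomized and may know $\bar F$. It knows neither the future requests nor the unobserved downloading times. If request $i$ completes at time $c_{i,\pi}$ under policy $\pi$, the average flow time is
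$$\overline D_\pi=\frac1N\sum_{i=1}^N\big(\mathbb E c_{i,\pi}-a_i\big).$$

For an unfinished request $i$, let $\alpha_i$ be the number of chunks it still needs and $\delta_i$ the number of threads serving it. Simultaneous events are handled one by one: first completions, then arrivals, then thread assignments. The state at time $t$ is the state after all events at $t$.

We use the following standard fact throughout. Given the history up to a stopping time, the residual times of all unfinished chunks are independent, and a chunk of age $a$ has residual tail $\bar F(a+t)/\bar F(a)$.

### C. Service Preemption

A *preemptive* policy may interrupt a chunk and later resume it from the same point. Under a *non-preemptive* policy, a chunk keeps its thread until the chunk finishes or its request completes. Both kinds of policy may leave threads idle.

For a given instance, $\overline D^{\,\rm p}_{\rm opt}$ and $\overline D^{\,\rm np}_{\rm opt}$ denote the infima of $\overline D_\pi$ over preemptive and non-preemptive online policies. Thus $\overline D^{\,\rm p}_{\rm opt}\le\overline D^{\,\rm np}_{\rm opt}$. As in [1], the infimum is taken separately for each instance.

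## IV. Exponential Chunk Downloading Time

### A. General Storage Redundancy, Preemption is Allowed

**Preemptive SERPT-R** [1]: *List the unfinished requests by increasing $\alpha_i$. Go through the list, giving each request one thread for each of its unfinished chunks, until the threads run out.*

**Theorem 1.** *Suppose that the downloading times are i.i.d. exponential with mean $1/\mu$. Then, for every $L$ and every instance,*
$$\overline D_{\text{SERPT-R}}\le\overline D^{\,\rm p}_{\rm opt}+3/\mu .$$

*Proof.* See Appendix B, which builds on the lemmas of Appendix A. ∎

The reason is that a request needing $\alpha$ chunks can use at most $\alpha+d_i-1$ threads under *any* policy. Up to a constant, the resulting harmonic sum appears in the delay of both policies.

### B. General Storage Redundancy, Preemption is Not Allowed

**Non-preemptive SEDPT-R** [1]: *Among the unfinished requests that have an unstarted chunk, give each idle thread to one with the smallest $\alpha_i-\delta_i$.*

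**Theorem 2.** *Suppose that the downloading times are i.i.d. exponential with mean $1/\mu$. Then, for every $L$ and every instance,*
$$\overline D_{\text{SEDPT-R}}\le\overline D^{\,\rm p}_{\rm opt}+4/\mu\le\overline D^{\,\rm np}_{\rm opt}+4/\mu .$$

*Proof.* See Appendix C. ∎

The order of this gap cannot be improved.

**Theorem 3.** *Suppose that the downloading times are i.i.d. exponential with mean $1/\mu$. For every $L$ and every online non-preemptive policy $A$, the supremum of $\overline D_A-\overline D^{\,\rm np}_{\rm opt}$ over instances with all $d_i=1$ is at least $1/(2\mu)$.*

*Proof.* See Appendix D. ∎

## V. Non-Exponential Chunk Downloading Time

**Definition 1.** A distribution is *New-Longer-than-Used* (NLU) if $\bar F(s+t)\le\bar F(s)\bar F(t)$ for all $s,t\ge0$.

Under an NLU distribution, every residual time is stochastically no larger than $X$. Since the mean is positive, we also have $X>0$ almost surely.

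### A. NLU Distributions, Preemption is Not Allowed

**Non-preemptive SEDPT-NR** [1]: *Give each idle thread to a request with the smallest positive $\alpha_i-\delta_i$. If there is no such request, leave the thread idle.*

**Theorem 4.** *Suppose that the downloading times are i.i.d. NLU with mean $1/\mu$. Then, for every $L$ and every instance,*
$$\overline D_{\text{SEDPT-NR}}\le\overline D^{\,\rm np}_{\rm opt}+\frac1N\sum_{i=1}^NM_{\min\{k_i,\,d_i-1,\,L\}}+\frac4\mu .$$

*Proof.* See Appendix E. ∎

For exponential times, Theorem 2 removes the middle term by using redundant downloads. The next theorem shows that, for every other NLU distribution, redundancy can improve the worst-case guarantee by at most a constant.

**Theorem 5.** *Suppose that the downloading times are (i) i.i.d. NLU with mean $1/\mu$ and (ii) not exponential. Then, for all integers $L,d\ge1$ and every online non-preemptive policy $A$,*
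$$\sup\big(\overline D_A-\overline D^{\,\rm np}_{\rm opt}\big)\ge M_{\min\{d-1,L\}}-\frac4\mu ,$$
*where the supremum is over instances with all $d_i\le d$ and unrestricted $k_i$.*

*Proof.* See Appendix F. ∎

Redundancy that helps a request wastes thread time. If a long request is present, this waste accumulates as a backlog, which a later burst of arrivals makes expensive. An online policy with a bounded gap must therefore almost always forgo the benefit of redundancy, even when the burst never comes.

By Theorems 4 and 5, the best worst-case gap is within $4/\mu$ of $M_{\min\{d-1,L\}}$, and SEDPT-NR attains the best gap to within $8/\mu$. For the shifted exponential model of Amazon downloads used in [1], $M_l=(0.4+0.6\sum_{j\le l}1/j)/\mu$ for $l\ge1$. The best gap is then $(0.6\ln\min\{d,L\}+O(1))/\mu$.

### B. NLU Distributions, Preemption is Allowed

Theorem 6 of [1] states a gap of $M_L+M_{L-1}$ from the preemptive optimum for a policy called SEDPT-WCR. That policy coincides with SEDPT-NR when $n_i=k_i$ for all $i$. Its gap is in fact unbounded, because preemption can reveal the size of a request early.

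**Example 1.** Let $L=1$, $\mathbb P(X=1)=1/4$ and $\mathbb P(X=2)=3/4$. This distribution is NLU, with mean $7/4$ and variance $3/16$. Request 1 has code $(7v,7v)$ and arrives at time $0$. Request 2 has code $(3v,3v)$ and arrives at time $7v$. The later completion time has the same mean under all non-idling policies, so we compare the earlier one.

A preemptive policy can serve each chunk of request 1 for one time unit. At time $7v$ it then knows the remaining work $Y\sim{\rm Binomial}(7v,3/4)$. It serves request 1 first if $Y\le21v/4$, and request 2 first otherwise. The earlier completion has mean $49v/4-\frac12\mathbb E|Y-\mathbb EY|$. By the central limit theorem and uniform integrability, $\mathbb E|Y-\mathbb EY|\sim\frac14\sqrt{42v/\pi}$.

Under SEDPT-NR, let the $\nu$th chunk be the first to finish at or after time $7v$. From then on, the policy completes one request before serving the other. The earlier completion therefore has mean at least $49v/4+\mathbb E\min\{Z,0\}$, where $Z=\sum_{j\le\nu}(X_j-7/4)$. Wald's identities give $\mathbb E\nu\le4v+1$, $\mathbb EZ=0$ and $\mathbb EZ^2\le(12v+3)/16$. Hence this mean is at least $49v/4-\frac18\sqrt{12v+3}$.

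Since $42/\pi>12$, the gap is $\Omega(\sqrt v)$.

## VI. Conclusions

For exponential downloading times, the delay gap is $O(1/\mu)$ for all codes and all numbers of threads. For other NLU distributions without preemption, the best worst-case gap is determined, up to $4/\mu$, by the expected maximum of $\min\{d-1,L\}$ downloading times. Several questions remain open:

- What are the best constants in Theorems 1–5?
- What is the best NLU gap when the dimensions $k_i$ are also bounded?
- Can any online policy keep a bounded gap from the preemptive optimum for general NLU times?

## Appendix A. State Evolution Lemmas

In all appendices we scale time so that $\mu=1$, and we write $m_i=\min\{k_i,L\}$.

Let $P$ be the policy under analysis, and let $\pi$ be a competitor with $\overline D_\pi<\infty$. Under $P$, each request will carry a *counter*. It is set to $k_i$ on arrival and falls to zero by unit decrements, called *steps*. Under $\pi$, each arrived request will carry a number $x_i\in\{0,\dots,k_i\}$. Both are specified in the later appendices.

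At a fixed time $t$, let $b_1\le\dots\le b_q$ be the positive counters. Put $B_j=b_1+\dots+b_j$, with $B_j=0$ for $j\le0$. In Lemmas 1 and 2, the index $i$ ranges over the requests that have arrived by $t$.

**Lemma 1.** *Let $\theta,\lambda\ge0$, and suppose that the following hold.*

*(i) At every step, the counters strictly smaller than the one being decreased have sum at most $\theta$.*

*(ii) Let $e$ be any event such that the sum of all counters exceeds $\theta$ from just after $e$ through time $t$. Let $s(e)$ be the number of steps after $e$ up to time $t$. Then every set $I$ of requests arriving at or after $e$ satisfies $\sum_{i\in I}(k_i-x_i)\le s(e)+\lambda$.*

*Put $\Lambda=\theta+\lambda$. Then, for every real $r\ge1$ and every set $J$ of arrived requests,*
$$\sum_{j:\,b_j\le r}b_j\le\Lambda+r+\sum_{i:\,k_i\le r}x_i,\tag{1}$$
$$B_{q-|J|}\le\Lambda+\sum_{i\notin J}x_i .\tag{2}$$

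*Proof.* For (1), follow over time the sum $Y$ of the counters that are at most $r$. We may assume $Y(t)>\theta$. Let $e$ be the last event up to $t$ that takes $Y$ from at most $\theta$ to above $\theta$. It is either an arrival with $k_i\le r$, or a step that adds at most $r$ to $Y$.

By (i), every later step decreases a counter that is at most $r$, and so lowers $Y$ by one. Let $I$ consist of the requests with $k_i\le r$ that arrive at or after $e$. Then
$$Y(t)\le\theta+r+\sum_{i\in I}k_i-s(e),$$
and (ii) gives (1).

For (2), let $Y$ be the sum of the counters after the $c$ largest are omitted, where $c$ is the number of members of $J$ that have arrived so far. Then $Y(t)=B_{q-|J|}$. Neither a step nor an arrival from $J$ increases $Y$. An arrival $i\notin J$ increases it by at most $k_i$.

When $Y>\theta$, condition (i) shows that the decreased counter is no larger than the largest retained counter, so each step lowers $Y$ by one. Define $e$ as before, and let $I$ consist of the requests outside $J$ that arrive at or after $e$. Then $Y(t)\le\theta+\sum_{i\in I}k_i-s(e)$, and (ii) gives (2). ∎

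The key step is to convert these inequalities into a bound on $q$.

**Lemma 2.** *Suppose that (1) and (2) hold. Define*
$$h=\#\{j\in\{1,\dots,q\}:B_j\le\Lambda+L\},\qquad \Phi=\sum_i\frac{\min\{x_i,m_i\}}{m_i}.$$
*Then $q\le h+\Phi$.*

*Proof.* Assume $h<q$ and put $b=b_{h+1}$, so that $B_h+b>\Lambda+L$. Take $J=\{i:x_i\ge L\}$. Note that $\min\{x_i,m_i\}=\min\{x_i,L\}$.

**Case 1:** $b\ge L$. If $|J|\ge q-h$, the claim follows from $\Phi\ge|J|$. Otherwise, (2) gives
$$\sum_{i\notin J}x_i\ge B_{q-|J|}-\Lambda\ge L(q-|J|-h).$$
Hence $\Phi\ge|J|+\frac1L\sum_{i\notin J}x_i\ge q-h$.

**Case 2:** $b<L$. Put $\hat b_j=\min\{b_j,L\}$ and
$$W(r)=\sum_{i:\,m_i\le r}\min\{x_i,L\},\qquad W'(r)=\sum_{j>h:\ \hat b_j\le r}\hat b_j .$$
For $b\le r<L$, inequality (1) reads $B_h+W'(r)\le\Lambda+r+W(r)$. For $r\ge L$, inequality (2) gives
$$B_h+W'(r)=\sum_j\hat b_j\le B_{q-|J|}+L|J|\le\Lambda+W(r).$$
Integrate these inequalities against $r^{-2}$ over $[b,\infty)$. The integral of $W'$ is $q-h$, and that of $W$ is at most $\Phi$. Therefore
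$$\Phi-(q-h)\ge\frac{B_h-\Lambda}{b}-\ln\frac Lb\ge\frac Lb-1-\ln\frac Lb\ge0.\qquad∎$$

We now integrate over time. In each application, Lemma 1 holds at every $t$ with $\Lambda=L-u(t)$, where $u(t)\in[0,L]$ depends only on the state of $P$. Also, $x_i(t)$ is non-increasing and is zero at $c_{i,\pi}$.

Let $V_i$ be the time at which counter $i$ reaches zero. Let $T_{i,\rho}$ be the first time $t\ge a_i$ with $x_i(t)<\rho$, and define
$$\Delta_i=\frac1{m_i}\sum_{\rho=1}^{m_i}(c_{i,\pi}-T_{i,\rho})\ge0 .$$
Then $\int q\,dt=\sum_i(V_i-a_i)$ and $\int\Phi\,dt=\sum_i(c_{i,\pi}-a_i-\Delta_i)$. Lemma 2 yields
$$N(\overline D_P-\overline D_\pi)\le\mathbb E\int_0^\infty h(t)\,dt+\sum_i\mathbb E(c_{i,P}-V_i)-\sum_i\mathbb E\Delta_i .\tag{3}$$

To bound the first term, let $V_{(1)}\le\dots\le V_{(N)}$ be the sorted values of the $V_i$. Once $j$ requests have arrived, let $Y_j(t)$ be the sum of the $j$ smallest counters, zeros included. It is non-increasing and reaches zero at $V_{(j)}$.

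Let $\tau_j$ be the first time at which $Y_j$ is defined and $Y_j+u\le2L$. This is a stopping time for $P$, and $\tau_j\le V_{(j)}$. Since $h(t)$ counts the indices $j$ with $0<Y_j(t)\le2L-u(t)$,
$$h(t)\le\#\{j:\tau_j\le t<V_{(j)}\}.\tag{4}$$

## Appendix B. Proof of Theorem 1

Let $P$ be SERPT-R and let $\pi$ be any preemptive policy. Attach an independent rate-one Poisson clock to each thread. When a clock rings, the chunk on that thread, if any, finishes in each of the two systems. By memorylessness, both systems have the correct law.

Let the counters be the $\alpha_i$ under $P$, and let $x_i$ be the number of chunks that request $i$ still needs under $\pi$. We check Lemma 1 with $\theta=L$ and $\lambda=0$, so that $u=0$.

A request is served by $P$ only if all unfinished chunks of the requests with smaller positive counters are in service. This gives (i). When the counters sum to more than $L$, all threads are busy and every ring is a step. Since $\pi$ finishes chunks only at rings, (ii) follows.

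Define
$$E_i=\sum_{\alpha=1}^{m_i}\frac1{\alpha+d_i-1}.$$
A request that needs $\alpha$ chunks has $\alpha+d_i-1$ unfinished chunks. Thus $x_i$ stays at the value $\alpha\ge1$ for a mean time of at least $1/(\alpha+d_i-1)$, and
$$\mathbb E\Delta_i\ge\sum_{\alpha=1}^{m_i}\frac{1-\alpha/m_i}{\alpha+d_i-1}\ge E_i-1 .\tag{5}$$

Call an unfinished request *saturated* under $P$ if all its unfinished chunks are in service. In that case $\alpha_i\le m_i$, and $\alpha_i$ falls at rate $\alpha_i+d_i-1$. The mean total time for which request $i$ is saturated is therefore at most $E_i$.

At each time, list the completed requests first, followed by the unfinished ones in priority order. If the request in position $j$ is unfinished and unsaturated, then all $L$ threads serve positions up to $j$, and $Y_j$ falls at rate $L$. Since $Y_j(\tau_j)\le2L$, the mean total time after $\tau_j$ in this situation is at most $2$.

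By (4), $\mathbb E\int h\,dt\le\sum_iE_i+2N$. Here $V_i=c_{i,P}$, so (3) and (5) give $\overline D_P-\overline D_\pi\le3$. ∎

## Appendix C. Proof of Theorem 2

Let $P$ be SEDPT-R. Keep the competitor $\pi$, the clocks and the $x_i$ of Appendix B, so that (5) still holds. Use the counters $(\alpha_i-\delta_i)^+$, and put $u=\sum_i\min\{\alpha_i,\delta_i\}\le L$.

A step occurs exactly when a thread is assigned to a request with a positive counter, and it raises $u$ by one. Each chunk completion lowers $u$ by one. No other event changes $u$.

Every request with a positive counter has an unstarted chunk. Hence steps decrease a smallest positive counter, and all threads are busy while some counter is positive. In the situation of Lemma 1(ii) with $\theta=0$, it follows that
$$s(e)\ge\#\{\text{rings after }e\text{ up to }t\}+u(t)-L .$$
So Lemma 1 applies with $\theta=0$ and $\lambda=L-u(t)$.

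From $\tau_j$ until $Y_j$ reaches zero, the quantity $Y_j+u$ never increases, and it drops by one at each completion. There are thus at most $2L$ completions in this period. They occur at rate $L$, so $\mathbb E(V_{(j)}-\tau_j)\le2$. By (4), $\mathbb E\int h\,dt\le2N$.

It remains to bound $c_{i,P}-V_i$. Just after the step that empties counter $i$, we have $\alpha_i=\delta_i\le m_i$. Every other unfinished request with an unstarted chunk has $\alpha-\delta\ge1$, since otherwise it would have received that thread. Later arrivals also have $\alpha-\delta\ge1$. Consequently, request $i$ receives every free thread until it completes or all its chunks have started.

During this first phase all threads are busy. With $\delta_i$ taken at the start of the phase, there are at most $L-\delta_i$ completions of other requests and at most $\delta_i$ of request $i$. The phase therefore has mean length at most $1$. Afterwards the request, if unfinished, stays saturated, and it completes in mean time at most $E_i$.

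Thus $\mathbb E(c_{i,P}-V_i)\le1+E_i$. Substituting into (3) and using (5) gives $\overline D_P-\overline D_\pi\le4$. ∎

## Appendix D. Proof of Theorem 3

Suppose that the supremum is $G<\infty$. Consider one request with code $(K,K)$ arriving at time $0$. SEDPT-NR completes it in mean time at most $K/L+M_L$. Hence, under $A$, the mean total idle thread time before its completion is at most $L(G+M_L)$.

Fix $\varepsilon>0$. Choose $t^*$ with $L(G+M_L)/t^*<\varepsilon/2$, and then $K>L$ with $Lt^*/(K-L)<\varepsilon/2$. By averaging over time and Markov's inequality, there is a $t\in(0,t^*)$ for which the following event $\mathcal B$ has probability at least $1-\varepsilon$: just before $t$, all threads are busy and the request needs more than $L$ chunks.

Add $H$ requests with code $(1,1)$ at time $t$. Since $A$ is online, $\mathbb P(\mathcal B)$ is unchanged.

Given the past, the mean number of chunks finished in $(t,t+s]$ is at most $Ls$. So the mean number of unfinished requests at $t+s$ is at least $H-Ls$. On $\mathcal B$, every request needs a chunk other than the $L$ chunks already running, and this bound improves to $H+1-Ls+L(1-e^{-s})$. Integrating over $s\in[0,H/L]$ gives
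$$(H+1)\overline D_A\ge\frac{H^2}{2L}+(1-\varepsilon)\frac{(L+1)H}{L}-L .$$

A competing policy idles until $t$, starts the $H$ new requests first, and then serves the old request. The $j$th new request has mean flow time $(j-L)^+/L+1$. The old request has mean flow time at most $t+(H+K)/L+M_L$. The total is at most $H^2/(2L)+3H/(2L)+O(1)$ as $H\to\infty$.

Letting $H\to\infty$ and then $\varepsilon\to0$ yields $G\ge1-1/(2L)\ge1/2$. ∎

## Appendix E. Proof of Theorem 4

Let $P$ be SEDPT-NR and let $\pi$ be any non-preemptive policy.

**Lemma 3.** *The two policies can be run on one probability space, each with its own law, so that the following holds. If $\pi$ starts a chunk on thread $l$ at time $\sigma$ and finishes it at $\sigma+X$, and thread $l$ of $P$ is busy at $\sigma$, then $P$ finishes a chunk on that thread in $(\sigma,\sigma+X]$.*

*Proof.* Generate the downloading times of $\pi$ as quantiles of independent uniform variables. Nothing below affects the run of $\pi$. Give each chunk started by $P$ a fresh independent time, and at each instant handle the events of $P$ first.

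Suppose that $\pi$ starts a chunk with uniform variable $U$ on thread $l$, while thread $l$ of $P$ holds a chunk of age $a$. Replace the residual time of the latter by the $U$-quantile of the residual law at age $a$. By the NLU property, this is at most the time $X$ of the chunk of $\pi$. It is not replaced again while that chunk of $\pi$ runs. This gives the stated property.

It remains to check the law of $P$. Each current residual of $P$ is determined by one random variable, and different threads use different variables. If the variable is shared with a chunk of $\pi$, that chunk cannot finish while the chunk of $P$ is still running. So the observed events of both systems depend on the variable only through the fact that the chunk of $P$ has not finished.

By induction over events, given the joint observed history, the residuals of $P$ are independent and have the residual laws of their ages. Each replacement preserves this conditional law. Hence $P$ has its own law. ∎

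**Lemma 4.** *Let $X_{\rho:n}$ be the $\rho$th smallest of $n$ independent NLU times with mean one. Then*
$$M_l-M_{l-1}\le1/l,\qquad \mathbb EX_{\rho:n}\ge M_n-M_{n-\rho}.$$

*Proof.* Let $Z=\max_{j<l}X_j$, with $Z=0$ if $l=1$. Residual times have mean at most one, so
$$M_l-M_{l-1}=\mathbb E(X_l-Z)^+\le\mathbb P(X_l>Z)\le1/l .$$
For the second inequality, start $n$ chunks together. At time $X_{\rho:n}$, at most $n-\rho$ remain. Their residuals are conditionally independent and stochastically no larger than $X$. Hence $M_n\le\mathbb EX_{\rho:n}+M_{n-\rho}$. ∎

*Proof of Theorem 4.* We proceed in three steps.

*Step 1: the counters.* Use the counters $\alpha_i-\delta_i$ of $P$. Every thread assignment is a step that decreases a smallest positive counter.

Under $\pi$, call the first $k_i$ chunks of request $i$ to finish *useful*, breaking ties by index. Let $x_i(t)$ be the number of useful chunks of request $i$ that start after $t$. This depends on the future, which is harmless because Lemmas 1 and 2 concern a single sample path.

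We check Lemma 1(ii) with $\theta=0$ and $\lambda=L$, so that $u=0$. Let $e$ occur at time $t_0$. All threads of $P$ are busy throughout $[t_0,t]$, and each of its completions in $(t_0,t]$ is followed at once by a step.

The sum $\sum_{i\in I}(k_i-x_i(t))$ counts useful chunks that start in $[t_0,t]$. At most $L$ of them are still running at $t$. By Lemma 3, the others correspond to distinct completions of $P$ in $(t_0,t]$. This proves (ii).

*Step 2: the terms for $P$.* Between $\tau_j$ and $V_{(j)}$, all threads are busy and every assignment lowers $Y_j$. The threads therefore serve only the chunks running at $\tau_j$ and at most the next $2L$ chunks to start. Their total remaining time has mean at most $3L$. Thus $\mathbb E(V_{(j)}-\tau_j)\le3$, and $\mathbb E\int h\,dt\le3N$ by (4).

At time $V_i$, request $i$ needs at most $m_i$ chunks, all of which are running. Hence $\mathbb E(c_{i,P}-V_i)\le M_{m_i}$.

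*Step 3: the term for $\pi$.* Consider the $\rho$ useful chunks of request $i$ with the largest indices. They start no earlier than $T_{i,\rho}$ and finish by $c_{i,\pi}$. Their indices lie in the fixed set $\{k_i-\rho+1,\dots,n_i\}$, which has $\rho+d_i-1$ elements. So $c_{i,\pi}-T_{i,\rho}$ is at least the $\rho$th smallest downloading time in this set. By Lemma 4,
$$\mathbb E(c_{i,\pi}-T_{i,\rho})\ge M_{\rho+d_i-1}-M_{d_i-1}\ge M_\rho-M_{d_i-1}.$$
Lemma 4 also gives
$$\frac1{m_i}\sum_{\rho=1}^{m_i}(M_{m_i}-M_\rho)\le\frac1{m_i}\sum_{l=2}^{m_i}\frac{l-1}{l}\le1 .$$
Therefore $\mathbb E\Delta_i\ge M_{m_i}-M_{d_i-1}-1$. Together with $\Delta_i\ge0$, this yields
$$M_{m_i}-\mathbb E\Delta_i\le M_{\min\{m_i,\,d_i-1\}}+1 .$$
Substituting Steps 2 and 3 into (3) proves the theorem. ∎

## Appendix F. Proof of Theorem 5

For $a$ with $\bar F(a)>0$, define
$$g(a)=1-\mathbb E[X-a\mid X>a]\in[0,1].$$
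Fix a chunk and a finite stopping time $c$, and let $Y$ be the service the chunk has received by $c$. Whether the chunk starts by $c$ is independent of its time $X$. If it has started but is unfinished, then $X-Y$ has conditional mean $1-g(Y)$. Hence
$$\mathbb EY=\mathbb P(\text{finished by }c)+\mathbb E\big[g(Y);\ \text{started but unfinished at }c\big].\tag{6}$$

So the mean thread time spent on any set of chunks is at least the mean number of them that have finished. In particular, by time $t$ the mean number of finished chunks is at most $Lt$, and the mean number of started chunks is at most $Lt+L$.

For a request with code $(2m,m)$, define its *waste*, evaluated at its completion, by
$$\Omega=(\text{number of finished chunks})-m+\sum_{\text{terminated chunks}}g(\text{age})\ \ge0 .$$
More than $m$ chunks can be finished if several finish simultaneously. By (6), the request uses mean thread time $m+\mathbb E\Omega$.

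**Lemma 5.** *Let the distribution be NLU and not exponential. For every $m\ge1$ and $\varepsilon>0$ there is an $\eta>0$ with the following property. In any instance and under any non-preemptive policy, a $(2m,m)$ request with $\mathbb E\Omega\le\eta$ has mean flow time at least $M_m-\varepsilon$.*

*Proof.* Let $\mathcal A$ be the event that one of the chunks $1,\dots,m$ is unfinished when the request completes. Outside $\mathcal A$, the flow time is at least $\max_{j\le m}X_j$. This maximum is integrable. It therefore suffices to show that $\mathbb P(\mathcal A)\to0$ as $\mathbb E\Omega\to0$, uniformly over instances and policies.

**Case 1:** $g(a)>0$ for all $0<a<\omega$, where $\omega=\sup\{a:\bar F(a)>0\}$.

The function $\bar F(a)g(a)=\bar F(a)-\int_a^\infty\bar F$ is lower semicontinuous. So $g$ is bounded away from zero on compact subsets of $(0,\omega)$. If $\omega<\infty$, we also have $g(a)\ge1-(\omega-a)$. Hence, for each $\xi\in(0,1)$, there is a $\kappa_\xi>0$ with $g\ge\kappa_\xi$ on $[\xi,1/\xi]\cap(0,\omega)$.

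On $\mathcal A$, some chunk $j\le m$ is terminated and some chunk $l>m$ has finished. Chunk $j$ started no later than chunk $l$, so its final age lies in $[X_l,X_j)$. Therefore
$$\mathbb P(\mathcal A)\le2m\,\mathbb P\big(X\notin[\xi,1/\xi]\big)+\mathbb E\Omega/\kappa_\xi .$$
Choosing $\xi$ small and then $\eta$ small settles this case.

**Case 2:** $g(z)=0$ for some $0<z<\omega$.

By the NLU property and right-continuity, $g(z)=0$ is equivalent to $\bar F(z+t)=\bar F(z)\bar F(t)$ for all $t\ge0$. In particular, $\omega=\infty$. The set $\mathcal Z$ of all $z\ge0$ with this property is closed under sums and non-negative differences. If it were dense, right-continuity would make the distribution exponential. Thus $\mathcal Z=\{0,p,2p,\dots\}$ for some $p>0$.

It follows that $g$ and the residual law are $p$-periodic in the age. A chunk of any age survives a further time $p$ with probability $\beta=\bar F(p)\in(0,1)$.

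Let $X$ be a fresh time and $R$ an independent residual at age $a$. Define
$$\Omega_a=\mathbf 1_{\{X=R\}}+g(R)\mathbf 1_{\{R<X\}}+g(a+X)\mathbf 1_{\{X<R\}} .$$
Conditioning on the smaller of $X$ and $R$ gives
$$\mathbb E\Omega_a=1-\mathbb E|X-R|=\frac1{\bar F(a)}\int_0^\infty\bar F(a+t)\big(2\bar F(t)-1\big)\,dt .\tag{7}$$

We claim that $\mathbb E\Omega_a>0$. Otherwise, since $R$ is unbounded, $a+X\in\mathcal Z$ almost surely. Then $X$ takes values in $\{c,c+p,\dots\}$ for some $c\in(0,p]$ with $a+c\in\mathcal Z$. The events $\{X>c\}$ and $\{X>p\}$ coincide, so $\mathbb E[X-c\mid X>c]=1+p-c$. The NLU property forces $c=p$. Hence $a\in\mathcal Z$, and $X$ and $R$ have the same discrete law. This gives $\mathbb P(X=R)>0$, a contradiction.

The integral in (7) is continuous in $a$, by continuity of translation in $L^1$. It thus has a positive minimum $\kappa$ on $[0,p]$. By periodicity, $\mathbb E\Omega_a\ge\kappa$ for all $a$.

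Now suppose that chunk $m+1$ starts at time $\sigma$. Let $j\le m$ be the first chunk of the request that is still running then, and let $a$ be its age. Consider the event that

- chunks $j$ and $m+1$ are unfinished at $\sigma+p$;
- all other chunks among $1,\dots,m$ have finished by $\sigma+p$;
- $X_l>2p$ for all $l>m+1$.

Given the history at $\sigma$, this event has probability at least $(1-\beta)^m\beta^{2m}$, whatever the policy does later. Given the event, the request needs one more chunk at $\sigma+p$, and the residuals of chunks $m+1$ and $j$ are distributed as $(X,R)$.

If $\min\{X,R\}\le p$, one of these two chunks completes the request, and $\Omega\ge\Omega_a$. Periodicity gives $\mathbb E[\Omega_a;\min\{X,R\}>p]=\beta^2\,\mathbb E\Omega_a$. Hence
$$\mathbb E\Omega\ge(1-\beta)^m\beta^{2m}(1-\beta^2)\,\kappa\ \mathbb P(\text{chunk }m+1\text{ starts}).$$
Since $\mathcal A$ requires chunk $m+1$ to start, the lemma follows. ∎

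*Proof of Theorem 5.* Let $m=\min\{d-1,L\}$. We may assume that $m\ge1$ and that the supremum $G$ is finite. For an integer $w\ge1$, put
$$T=w^3,\qquad t^*=wT,\qquad K=(Lt^*)^2 .$$
The instance $\mathcal I_H$ consists of

- one *long* request, with code $(K,K)$, at time $0$;
- $w$ *short* requests, with code $(2m,m)$, at times $0,T,\dots,(w-1)T$;
- $H$ further long requests at time $t^*$.

All code distances are at most $d$. Let $S\le Lt^*$ be the thread time that $A$ spends on short requests before $t^*$. Since $A$ is online, the law of $S$ does not depend on $H$.

*Step 1: the long requests.* Let $c_{(j)}$ be the $j$th completion time among the long requests under $A$. By (6), the mean thread time spent on long requests up to $c_{(j)}$ is at least $jK$. Also $\mathbb P(c_{(1)}<t^*)\le Lt^*/K$, so $\mathbb E[S;\,c_{(1)}<t^*]\le1$. Therefore
$$\mathbb Ec_{(j)}\ge(jK+\mathbb ES-1)/L .\tag{8}$$

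For $v\in\{m,2m\}$, define an online non-preemptive policy $Q_v$. An idle thread goes to the oldest unfinished short request with fewer than $v$ started chunks. If there is none, it goes to the oldest long request with an unstarted chunk.

Until the last chunk of the $j$th long request starts, $Q_v$ serves only short requests and the first $j$ long requests. During this period a thread can be idle only before $t^*$, and only if $K$ chunks have started by $t^*$. That event has probability at most $(Lt^*+L)/K$, so the mean idle thread time is at most $2$. Hence, under $Q_v$, the $j$th long request has mean completion time at most
$$(jK+wv+2)/L+M_L .\tag{9}$$

*Step 2: policy $A$ wastes little.* Under $Q_m$, each short request has mean flow time at most $L+wm$, whatever $H$ is. Compare $A$ with $Q_m$ on $\mathcal I_H$ using (8) and (9), and let $H\to\infty$ with $w$ fixed. This gives $G\ge(\mathbb ES-wm-3)/L-M_L$. Thus
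$$\mathbb ES\le wm+C,\qquad C=L(G+M_L)+3,\tag{10}$$
where $C$ does not depend on $w$.

*Step 3: redundancy is effective on $\mathcal I_0$.* From now on $H=0$, and asymptotic notation refers to $w\to\infty$. Let $D_i'$ be the flow time of the $i$th short request under $Q_{2m}$, and let $\Theta_i$ be the thread time it uses.

At its arrival, let $R_i$ be the total residual time of the running chunks. Let $U_i$ be the total time of the unstarted chunks of earlier short requests that are still unfinished.

Until the request completes or all its chunks have started, all $L$ threads serve these chunks or its own. After that, more than $m$ threads serve it until it completes. Since $m\le L$,
$$D_i'\le(R_i+U_i)/L+\Theta_i/m .$$
We have $\mathbb ER_i\le L$, $\mathbb E\Theta_i\le2m$ and $\mathbb EU_i\le2m\sum_{l<i}\mathbb P(D_l'>T)$. Hence
$$\mathbb ED_i'\le3+2\sum_{l<i}\mathbb P(D_l'>T).$$
This first gives $\mathbb ED_i'\le3+2w$. Markov's inequality then improves it to $\mathbb ED_i'\le3+2w(3+2w)/T=3+o(1)$.

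Let $D_i$ and $\Omega_i$ be the flow time and waste of the $i$th short request under $A$. Comparing $A$ with $Q_{2m}$, and using (8) and (9) with $j=1$, we obtain
$$\sum_{i=1}^w\mathbb ED_i\le w(G+3)+\frac{2wm-\mathbb ES}{L}+o(w).\tag{11}$$

*Step 4: conclusion.* By (11), $\sum_i\mathbb ED_i=O(w)$. A short request that is unfinished at $t^*$ has $D_i>T$, so the mean number of such requests is $O(w/T)=o(1)$. Each of them uses further thread time of conditional mean at most $2m$. Therefore
$$\mathbb ES=wm+\sum_{i=1}^w\mathbb E\Omega_i-o(1).\tag{12}$$

By (10) and (12), $\sum_i\mathbb E\Omega_i\le C+o(1)$. Fix $\varepsilon>0$ and take $\eta$ from Lemma 5. For large $w$, all but at most $(C+1)/\eta$ short requests satisfy $\mathbb E\Omega_i\le\eta$, and hence $\mathbb ED_i\ge M_m-\varepsilon$.

Equation (12) also gives $\mathbb ES\ge wm-o(1)$. Dividing (11) by $w$ and letting $w\to\infty$, we get
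$$M_m-\varepsilon\le G+3+m/L\le G+4 .$$
Since $\varepsilon$ is arbitrary, $G\ge M_m-4$. ∎
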